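# Short Proofs of the Outer and Inner Bounds for the Compound Multiple Access Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zivari-Fard, Akhbari, Ahmadian-Attari and Aref gave an outer and an inner bound on the secrecy capacity region of a compound multiple access channel with one confidential message. We give short, self-contained proofs of both bounds in their model: a memoryless channel with finite alphabets and a deterministic encoder at the second transmitter. The outer bound reduces to two inequalities, one from a telescoping sum and one from the chain rule. For the inner bound, one averaging identity and one moment estimate control both decoders and the leakage, without typical sequences. The proofs also give a sharper outer bound and strong secrecy. The individual tools are known; the contribution is the reduction of the two theorems to these few steps.

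## I. INTRODUCTION

The study of secrecy over noisy channels began with Wyner's degraded wire-tap channel [1]. Csiszár and Körner [2] removed degradedness and added a common message. Among the later multi-user models are multiple access channels with confidential messages [3] and, without secrecy, compound multiple access channels with cooperation [4].

In [5], Zivari-Fard et al. introduced the Compound Multiple Access Channel with Confidential Messages (CMAC-CM). Their main results are an outer bound and an inner bound. Their converse treats six bounds separately, with three auxiliary variables and three applications of the Csiszár sum identity. Their direct part uses typical-set codebooks, random binning, joint typicality decoding and a separate equivocation argument. A journal sequel [6] also treats imperfect secrecy. We have not had access to its text, so our comparisons are with [5].

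The closest related result is due to Liang, Somekh-Baruch, Poor, Shamai and Verdú [7], who found the secrecy capacity region of a cognitive interference channel. Our two inequalities describe their region. The closest method is that of Hou and Kramer [8] for the wire-tap channel. Their converse uses telescoping (see also [9] and [10, Lemma 17.12]), and they bound the leakage by Jensen's inequality. We use both steps in the same way. They rely on typicality for decoding and for the final leakage estimate, whereas we handle both with a moment estimate familiar from Hayashi's work [11], [12]. Applying Jensen's inequality to a decoder's posterior is an idea we take from Yassaee, Aref and Gohari [13].

This paper simplifies the two proofs through the following observations.

- In the converse, the two non-confidential messages can be treated as one. Two of the three auxiliary variables then coincide, the bounds on $R_0$ and $R_2$ merge, and the sum-rate bound follows by addition.
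- In the direct part, the two receivers' residual uncertainties and the leakage are all bounded by expected logarithms of sums of likelihoods. The same calculation handles all three.

No result from [1]–[13] is assumed. Besides basic properties of entropy, we use only Fano's inequality, Jensen's inequality and Carathéodory's theorem. The last justifies a passage to the limit that [5] leaves implicit.

Section II fixes the model, and Section III proves the two bounds. Section IV gives examples, and Section V concludes.

## II. SYSTEM MODEL

The channel $p(y_1,y_2|x_1,x_2)$ is memoryless, has finite alphabets, and is used without feedback. We write $Y_j^i=(Y_{j,1},\dots,Y_{j,i})$ and $Y_{j,i}^n=(Y_{j,i},\dots,Y_{j,n})$. Logarithms are to base 2, and auxiliary variables have finite alphabets.

**Definition 1:** A code of length $n$ has independent messages $W_k$, uniform on $\{1,\dots,M_k\}$ for $k=0,1,2$. Transmitter 1 generates $X_1^n$ stochastically from $(W_0,W_1)$. Transmitter 2 sends a deterministic function $X_2^n$ of $(W_0,W_2)$. Receiver 1 estimates all three messages from $Y_1^n$, and receiver 2 estimates $(W_0,W_2)$ from $Y_2^n$. The probability that some estimate is wrong is $P_e$.

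**Definition 2:** A nonnegative triple $(R_0,R_1,R_2)$ is achievable if, for every $\delta>0$, some code satisfies
$$P_e\le\delta,\qquad M_k\ge 2^{nR_k}\ \ (k=0,1,2),\qquad H(W_1|Y_2^n)\ge n(R_1-\delta). \tag{1}$$
The secrecy capacity region is the closure of the set of achievable triples.

Throughout, $W=(W_0,W_2)$ denotes the pair that both receivers decode.

## III. MAIN RESULTS

### A. Outer Bound

**Theorem 1** ([5, Theorem 1], with an addition): Every triple in the secrecy capacity region satisfies
$$\begin{aligned}
R_0&\le\min\{I(U;Y_1),I(U;Y_2)\},\\
R_1&\le I(V_1;Y_1|U,V_2)-I(V_1;Y_2|U,V_2),\\
R_2&\le\min\{I(V_2;Y_1),I(V_2;Y_2)\},\\
R_1+R_2&\le I(V_1,V_2;Y_1)-I(V_1;Y_2|U,V_2)
\end{aligned}\tag{2}$$
for some distribution
$$p(u)\,p(v_1,v_2|u)\,p(x_1|v_1)\,p(x_2|v_2)\,p(y_1,y_2|x_1,x_2). \tag{3}$$
In addition, one may take $V_2=U$ and replace $R_0$ by $R_0+R_2$ in the first inequality.

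**Remark 1:** The proof remains valid if transmitter 1 also knows $W_2$. This explains why inequalities (4) and (5) below are those of the cognitive channel in [7, Corollary 2], with the non-cognitive input absorbed into $U$.

**Proof (Theorem 1):** Call $(U,V,X_1,X_2,Y_1,Y_2)$ *admissible* if its law has the form $p(u,v,x_1,x_2)\,p(y_1,y_2|x_1,x_2)$ and $X_2$ is a function of $U$. It suffices to find an admissible tuple with
$$R_0+R_2\le I(U;Y_j),\qquad j=1,2, \tag{4}$$
$$R_1\le \Delta:=I(V;Y_1|U)-I(V;Y_2|U). \tag{5}$$
Indeed, put $V_1=(U,V)$ and $V_2=U$. Then (3) holds, and (4) and (5) give the first three lines of (2) and the addition. The right side of the fourth line equals $I(U;Y_1)+\Delta$, so that line follows by adding (4) and (5).

Take an achievable triple and a code satisfying (1) with $\delta<1/2$. Let $h$ be the binary entropy function and $F=h(\delta)+\delta\log(M_0M_1M_2)$. Fano's inequality bounds $H(W,W_1|Y_1^n)$ and $H(W|Y_2^n)$ by $F$. In particular $\log(M_0M_1M_2)\le n\log|\mathcal Y_1|+F$, and solving for $F$ gives
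$$H(W,W_1|Y_1^n)\le n\varepsilon,\qquad H(W|Y_2^n)\le n\varepsilon,\qquad \varepsilon=\frac{h(\delta)+\delta\log|\mathcal Y_1|}{1-\delta}. \tag{6}$$

Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set
$$U=(Q,W,Y_1^{Q-1},Y_{2,Q+1}^n),\qquad V=W_1,\qquad X_j=X_{j,Q},\qquad Y_j=Y_{j,Q}.$$
This tuple is admissible. The pair $(Q,W)$ determines $X_2$. Given the inputs at time $i$, the outputs at time $i$ follow the channel law, independently of the messages and all other outputs.

*The confidential rate.* Let $Z_i=(W,Y_1^i,Y_{2,i+1}^n)$ for $0\le i\le n$. The pair $(U,Y_2)$ is a relabeling of $(Q,Z_{Q-1})$, and $(U,Y_1)$ is a relabeling of $(Q,Z_Q)$. Since $\Delta=H(V|U,Y_2)-H(V|U,Y_1)$,
$$\begin{aligned}
n\Delta&=\sum_{i=1}^n\big[H(W_1|Z_{i-1})-H(W_1|Z_i)\big]\\
&=H(W_1|W,Y_2^n)-H(W_1|W,Y_1^n)\ \ge\ n(R_1-\delta-2\varepsilon).
\end{aligned}\tag{7}$$
The last step uses (1), (6) and $H(W_1|W,Y_2^n)\ge H(W_1|Y_2^n)-H(W|Y_2^n)$.

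*The other rates.* We have $nH(Y_j)\ge nH(Y_j|Q)\ge H(Y_j^n)$. We also have $nH(Y_j|U)\le H(Y_j^n|W)$, by the chain rule taken forward in time for $j=1$ and backward for $j=2$. Therefore
$$nI(U;Y_j)\ge I(W;Y_j^n)\ge n(R_0+R_2-\varepsilon). \tag{8}$$

*The limit.* It remains to check that the triples $(I(U;Y_1),I(U;Y_2),\Delta)$ of admissible tuples form a compact set. Then (7) and (8) give (4) and (5) as $\delta\to0$, both for achievable triples and for their limits.

By Carathéodory's theorem, a convex combination of vectors in $\mathbb R^d$ is a convex combination of at most $d+1$ of them. We apply this twice, as usual.

- Reweight $p(u)$ while preserving $p(x_1,x_2)$, $H(Y_1|U)$, $H(Y_2|U)$ and $\Delta$. At most $|\mathcal X_1||\mathcal X_2|+3$ values of $U$ are needed.
- For each remaining $u$, reweight $p(v|u)$ while preserving $p(x_1|u)$ and $H(Y_1|V,U=u)-H(Y_2|V,U=u)$. At most $|\mathcal X_1|+1$ values of $V$ are needed, and we relabel them into a common alphabet.

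Both operations preserve admissibility and the triple. On these fixed alphabets the admissible laws form a compact set, and the triple is a continuous function of the law. ∎

### B. Achievability

**Theorem 2** ([5, Theorem 2], with an addition): For every distribution $p(u)p(v_1|u)p(x_1|v_1)p(x_2|u)p(y_1,y_2|x_1,x_2)$, the secrecy capacity region contains all nonnegative triples with
$$\begin{aligned}
R_1&\le I(V_1;Y_1|X_2,U)-B,\\
R_2&\le\min\{I(X_2;Y_1|V_1,U),\,I(X_2;Y_2|U)\},\\
R_0+R_2&\le I(U,X_2;Y_2),\\
R_1+R_2&\le I(V_1,X_2;Y_1|U)-B,\\
R_0+R_1+R_2&\le I(V_1,X_2;Y_1)-B,
\end{aligned}\tag{9}$$
where $B=I(V_1;Y_2|X_2,U)$. In addition, for each $\theta\in(0,1)$, the rates $\theta(R_0,R_1,R_2)$ are attained with $P_e$ and $I(W_1;Y_2^n)$ both exponentially small in $n$.

**Remark 2:** The code has the same superposition structure as that of [5]. The simplification is in its analysis.

**Proof (Theorem 2):** We use one estimate throughout. Let $S_n$ be a sum of $n$ independent copies of a real random variable $S$ that takes finitely many values and has $\mathbb E S<0$. Then, for any constant $b>0$,
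$$\mathbb E\log(1+b\,2^{S_n})\to0\quad\text{exponentially.} \tag{10}$$
To see this, note that $s\ln(1+t)\le\ln(1+t^s)\le t^s$ for $t\ge0$ and $0<s\le1$. The expectation is therefore at most $b^s(\mathbb E\,2^{sS})^n/(s\ln2)$. For small $s>0$ we have $\mathbb E\,2^{sS}<1$, since this function equals 1 at $s=0$ and has negative derivative there.

Fix a triple satisfying (9) and $\theta\in(0,1)$. Put $R'=B+(1-\theta)R_1/2$ if $R_1>0$, and $R'=0$ otherwise. Let $M_k=\lceil2^{n\theta R_k}\rceil$ and $L=\lceil2^{nR'}\rceil$. Below, $p$ applied to sequences always means the product of the single-letter conditional laws.

*1) Codebook generation:* Draw words $u^n(w_0)$ independently from $p(u^n)$. Given these, independently draw

- $v_1^n(w_0,a)$ from $p(v_1^n|u^n(w_0))$, for each $a=(w_1,l)$ with $1\le l\le L$;
- $x_2^n(w_0,w_2)$ from $p(x_2^n|u^n(w_0))$, for each $w_2$.

Call the codebook $\mathcal C$. For an index $k=(w_0,a,w_2)$, let $c(k)$ be the corresponding triple of words.

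*2) Encoding:* Transmitter 1 chooses $l$ uniformly and passes $v_1^n(w_0,a)$ through $p(x_1|v_1)$ letter by letter. Transmitter 2 sends $x_2^n(w_0,w_2)$. The transmitted index $K$ is uniform. Write $c(K)=(U^n,V_1^n,X_2^n)$. Averaged over $\mathcal C$, these words and the outputs are i.i.d. with the given single-letter law.

An index $k\ne K$ shares with $K$ the layers $T=\emptyset$, $U$, $(U,X_2)$ or $(U,V_1)$, as listed in the table below. Its other layers are fresh samples from their conditional law given the transmitted $T^n$, because $V_1$ and $X_2$ are independent given $U$. Hence
$$\mathbb E\big[\,p(Y_j^n|c(k))\ \big|\ K,c(K),Y_j^n\,\big]=p(Y_j^n|T^n). \tag{11}$$

*3) Decoding and probability of error:* Receiver 1 estimates $K$ and receiver 2 estimates $W$, each by maximum a posteriori decoding. Such an estimate of a variable $A$ from $Y$ errs with probability at most $\mathbb E[1-P(A|Y)]\le H(A|Y)$. Thus
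$$\mathbb E P_e\le H(K|Y_1^n,\mathcal C)+H(W|Y_2^n,\mathcal C).$$

Let $N_T$ be the number of wrong indices whose shared layers are $T$. Bayes' rule, Jensen's inequality with (11), and $1+\sum t_T\le\prod(1+t_T)$ for $t_T\ge 0$ give
$$\begin{aligned}
H(K|Y_1^n,\mathcal C)&=\mathbb E\log\frac{\sum_k p(Y_1^n|c(k))}{p(Y_1^n|c(K))}\\
&\le\sum_T\mathbb E\log\left(1+N_T\frac{p(Y_1^n|T^n)}{p(Y_1^n|c(K))}\right).
\end{aligned}\tag{12}$$

For receiver 2, remove the $V_1$-words from the conditioning, which can only increase the entropy. Given $W$ and the remaining codebook, $Y_2^n$ has law $p(y_2^n|U^n,X_2^n)$. So (11) and (12) apply with $W$, $(U^n,X_2^n)$ and $Y_2^n$ in place of $K$, $c(K)$ and $Y_1^n$.

In each of the resulting six terms, $N_T\le16\cdot2^{n\rho}$ and the logarithm of the likelihood ratio is an i.i.d. sum with mean $-nJ$, where $\rho$ and $J$ are as follows.

| Receiver | Wrong coordinates | $T$ | $\rho$ | $J$ |
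|---|---|---|---|---|
| 1 | $w_0$ (others arbitrary) | $\emptyset$ | $\theta(R_0+R_1+R_2)+R'$ | $I(U,V_1,X_2;Y_1)$ |
| 1 | $a$ and $w_2$ only | $U$ | $\theta(R_1+R_2)+R'$ | $I(V_1,X_2;Y_1\mid U)$ |
| 1 | $a$ only | $U,X_2$ | $\theta R_1+R'$ | $I(V_1;Y_1\mid X_2,U)$ |
| 1 | $w_2$ only | $U,V_1$ | $\theta R_2$ | $I(X_2;Y_1\mid V_1,U)$ |
| 2 | $w_0$ ($w_2$ arbitrary) | $\emptyset$ | $\theta(R_0+R_2)$ | $I(U,X_2;Y_2)$ |
| 2 | $w_2$ only | $U$ | $\theta R_2$ | $I(X_2;Y_2\mid U)$ |

In a given row, let $r$ be the sum of rates that $\theta$ multiplies. If $r=0$, the relevant index sets are singletons, so $N_T=0$. If $r>0$, then (9) gives $\rho<r+B\le J$ in the first three rows and $\rho<r\le J$ in the others. By (10), $\mathbb EP_e\to0$ exponentially.

*4) Equivocation computation:* If $R_1=0$, then $W_1$ is constant and nothing leaks. Otherwise,
$$\begin{aligned}
I(W_1;Y_2^n|\mathcal C)&\le I(W_1;Y_2^n|W,\mathcal C)\\
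&\le\mathbb E\log\frac{\frac1L\sum_{l}p\big(Y_2^n\,\big|\,c(W_0,(W_1,l),W_2)\big)}{p(Y_2^n|U^n,X_2^n)}\\
&\le\mathbb E\log\left(1+\frac{p(Y_2^n|U^n,V_1^n,X_2^n)}{L\,p(Y_2^n|U^n,X_2^n)}\right).
\end{aligned}\tag{13}$$
The first line holds because $W_1$ is independent of $(W,\mathcal C)$. In the second, the numerator is the law of $Y_2^n$ given $(W,W_1,\mathcal C)$. The denominator replaces its law given $(W,\mathcal C)$, which adds a nonnegative relative entropy. The third line is Jensen's inequality with (11) for $T=(U,X_2)$. Since $B-R'<0$, (10) shows that (13) tends to zero exponentially.

For each $n$, choose a codebook for which $P_e+I(W_1;Y_2^n)$ is at most its average. Both terms are then exponentially small, and $H(W_1|Y_2^n)\ge n\theta R_1-o(1)$. Thus $\theta(R_0,R_1,R_2)$ is achievable. Letting $\theta\to1$ finishes the proof. ∎

## IV. EXAMPLES

### A. Less Noisy CMAC-CM

For less noisy channels, [5, Theorem 3] gives the outer bound
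$$\begin{aligned}
R_1&\le I(V_1;Y_1|V_2)-I(V_1;Y_2|V_2),\\
R_2&\le I(V_2;Y_2),\\
R_1+R_2&\le I(V_1,V_2;Y_1)-I(V_1;Y_2|V_2)
\end{aligned}$$
for some input law $p(v_1,v_2)p(x_1|v_1)p(x_2|v_2)$. There it is obtained by repeating the converse with new auxiliary variables. Here it is immediate from Theorem 1 with $V_2=U$, and the less noisy assumption is not needed.

### B. Binary CMAC-CM

The addition to Theorem 1 can be strict. Let $Y_1=Y_2=X_2\in\{0,1\}$. The triple $(1,0,1)$ satisfies (2) with $U=V_2=X_2$ uniform and $V_1$ constant, whereas (4) forces $R_0+R_2\le1$.

Placing $W_2$ inside $U$ also repairs a step in [5]. That paper takes
$$U_i=(W_0,Y_1^{i-1},Y_{2,i+1}^n),\qquad V_{1,i}=(U_i,W_1),\qquad V_{2,i}=(U_i,W_2),$$
and these variables need not satisfy (3).

For example, let $Y_1=X_1\oplus X_2$ and $Y_2=X_2$. Take $n=2$, with $W_0$ and $W_1$ constant and $W_2$ a fair bit. Send $X_1^2=(D,D)$ for a private fair bit $D$, and $X_2^2=(W_2,0)$. Both receivers recover $W_2$ without error. However, $X_{1,2}=D$ is independent of $V_{1,2}=D\oplus W_2$ and is determined by $V_{2,2}=(D\oplus W_2,W_2)$. The Markov chain $X_1-V_1-V_2$ required by (3) therefore fails. In our proof $V_1$ contains $V_2$, so this chain holds automatically.

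## V. CONCLUSIONS

For the finite-alphabet CMAC-CM, the outer bound of [5] follows from the two calculations (7) and (8) once the non-confidential messages are merged. The inner bound follows from (10) and (11), applied to both receivers and to the leakage. The same arguments give a bound on $R_0+R_2$ and exponentially small leakage. They do not determine the secrecy capacity region in general.
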